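\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lo}{\underline\theta}
\newcommand{\hi}{\overline\theta}
\newcommand{\qrgap}{\textsc{QrGap}}
\newcommand{\solidago}{\textsc{Solidago}}
\newcommand{\mehestan}{\textsc{Mehestan}}

\title{QrGap: Truthful Collaborative Scoring with One Unit of Force per User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative scoring platforms merge sparse scores, which each user reports up to a private offset.
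We study anonymous scoring rules under three requirements.
A unit of voting right moves the total score of any set of entities by at most $L$.
Unopposed binary votes attain this bound.
No user gains by misreporting, or by splitting their voting right among several accounts.
We introduce \qrgap{}, a convex program that meets all three requirements when users give each entity a score with left and right uncertainties, and care about the pair of entities that is most misjudged.
We then determine how far any rule can go.
Among sets of continuous convex preferences that contain the binary and quantified pairwise comparisons, there is a unique largest set on which the requirements are compatible, and \qrgap{} handles all of it.
Its members that have an ideal outcome and involve at least four entities are exactly the preferences just described.
On pairwise comparisons, \qrgap{} is the only solution.
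We also solve the analogous problem for direct assessments on a common scale, where the largest set consists of the preferences whose contour sets are boxes.
\end{abstract}

\section{Introduction}

The Tournesol platform turns its users' comparisons of videos into public scores.
Its pipeline \solidago{}~\cite{solidago} first learns, for each user, the scores of a few entities, along with left and right uncertainties.
It then aligns the users' scales and aggregates the aligned scores, using primitives that limit the influence of each user.

Limited influence does not make honesty a user's best strategy.
Aligning scales couples the entities, so that a user may distort their judgment of one entity in order to move another.
Allouah et al.~\cite{mehestan}, who designed the alignment algorithm \mehestan{}, left strategyproofness as an open direction.
The geometric median, which embodies the principle of one unit of force per person, is known to be manipulable~\cite{geomed}.
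This raises two questions.
Can a rule for sparse and uncalibrated scores be both secure and truthful?
If so, for which user preferences?

\paragraph{Contributions.}
We answer both questions for anonymous rules that are \emph{resilient}, \emph{responsive} and \emph{truthful} (Definition~\ref{def:axioms}).
Resilience bounds a user's influence summed over all entities.
Responsiveness asks that unopposed binary votes attain this bound.
Truthfulness covers false scores, a false choice of entities, and the splitting of a voting right among fake accounts.
Preferences are assumed continuous and convex.

First, we construct \qrgap{}, which aligns offsets and aggregates scores in a single step.
It has the three properties on an explicit domain $\mathcal D^*$, made of users who care about their most misjudged pair of entities and users who care about one pair only (Theorem~\ref{th:qrgap}).
It also recovers unanimous scores exactly, even under attack, when a cut condition holds.

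Second, we prove that every rule with the three properties coincides with \qrgap{} on pairwise comparisons (Theorem~\ref{th:unique}).

Our main result is the converse of the construction (Theorem~\ref{th:main}).
If a single preference outside $\mathcal D^*$ is added to the pairwise comparisons, then no rule has the three properties.
We do not assume that the rule minimizes a loss, or that it is efficient in any sense.
The members of $\mathcal D^*$ that have an ideal outcome and involve at least four entities are described by one score and two possibly infinite uncertainties per entity (Proposition~\ref{prop:interval}).
The requirements thus single out the data format of \solidago{}'s user models.
They exclude users who report their scores only up to a multiplicative factor, as soon as these scores take three values (Corollary~\ref{cor:impossible}).

Finally, we find the largest domain for direct assessments, where offsets play no role (Theorem~\ref{th:direct}).
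It allows each user to weigh entities privately, and our rule for it also resists coalitions whose members all strictly gain.

\paragraph{Related work.}
Lipschitz resilience, sparse unanimity and the quadratically regularized median come from~\cite{mehestan}.
This median was extended to quantiles and uncertainties in~\cite{solidago}, and to metric spaces in~\cite{bonnet}.
The resilience of~\cite{mehestan} bounds the influence on each entity separately, which is weaker than ours.
On the other hand, \mehestan{} corrects multiplicative scales as well as offsets.

Medians are strategyproof on a line~\cite{moulin}.
For complete ballots in higher dimension, there are strategyproof rules for Euclidean preferences, recently characterized under further axioms by Jia~\cite{jia}, and for $\ell_1$ preferences over budgets~\cite{freeman}.
Two positive results are especially close to ours.
Least absolute deviation regression is strategyproof when each agent controls one label at a fixed point~\cite{dekel}, also with weights and a convex regularizer~\cite{chen}.
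This covers \qrgap{} when each user compares one prescribed pair.
Brandt et al.~\cite{brandt} show that the Nash rule is group-strategyproof for budgets with Leontief utilities.
As in our rules, each of their agents acts only on its current bottlenecks.

For complete ballots without uncertainty or regularization, the objective of \qrgap{} defines the tropical Fermat--Weber points of~\cite{lin}; see also~\cite{comaneci}.
Our exchange inequality~\eqref{eq:exchange} is a case of the exchange property of discrete convex analysis~\cite{murota}, and Lemma~\ref{lem:level} is a substitutes property of the kind used for matching markets~\cite{demange}.
Manipulation by multiple accounts was studied for auctions in~\cite{yokoo}.
The search for maximal domains is classical in social choice~\cite{barbera}.
Testing one arbitrary preference against a population of simple ones is in the spirit of Gul and Stacchetti~\cite{gul}.
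We know of no earlier theorem of this kind for sparse scoring.

\paragraph{Paper structure.}
Section~\ref{sec:problem} states the problem.
Section~\ref{sec:qrgap} presents \qrgap{}, Section~\ref{sec:limits} proves that it cannot be extended, and Section~\ref{sec:direct} treats direct assessments.
Section~\ref{sec:conclusion} concludes.
The Appendix contains the full proofs.

\section{Problem formulation and data}
\label{sec:problem}

\paragraph{Scores.}
There are $E\geq2$ entities.
For $z\in\R^E$ and $S\subseteq[E]$, write $z(S)\triangleq\sum_{e\in S}z_e$.
Only score differences matter, so global scores lie in $H\triangleq\{\rho\in\R^E\mid\rho([E])=0\}$.
We equip $H$ with the norm
\[
\norm z\triangleq\max_{S\subseteq[E]}z(S)=\tfrac12\norm z_1 .
\]
Let $\alpha_{ab}\triangleq\one_a-\one_b$, where $\one_a$ is a canonical basis vector.
For $a\neq b$, we call $\alpha_{ab}$ a \emph{pull}, and $\ip{\alpha_{ab}}\rho=\rho_a-\rho_b$ a \emph{gap}.
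The unit ball $K$ of $H$ is the convex hull of the pulls.

\paragraph{Preferences.}
A \emph{preference} is given by a continuous loss $\ell:H\to\R$ that is convex in the ordinal sense: for all $x,y$ and $\lambda\in(0,1)$,
\[
\ell(y)\leq\ell(x)\ \Longrightarrow\ \ell(\lambda y+(1-\lambda)x)\leq\ell(x),
\]
with a strict conclusion when $\ell(y)<\ell(x)$.
Every convex function qualifies.
Losses that order $H$ in the same way define the same preference.
The minimizers of $\ell$, if any, are called \emph{ideal}.

\paragraph{Comparisons.}
Two kinds of preferences describe a single pairwise judgment.
The \emph{verdict} for a pull $\alpha$ has loss $-\ip\alpha\rho$.
For $\alpha=\alpha_{ab}$, it is the binary vote that $a$ beats $b$.
The \emph{comparison} $(\alpha,r)$, with $r\in\R$, has loss $|\ip\alpha\rho-r|$.
A \emph{domain} is a set of preferences that contains all verdicts and all comparisons.

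\paragraph{Voting rights.}
A \emph{profile} is a finite unordered list of pairs $(\ell_u,w_u)$, where $\ell_u$ belongs to the domain and $w_u\geq0$ is a voting right.
A pair with $w_u=0$ counts as absent.
A \emph{rule} maps profiles to $H$.
The \emph{tally} of a list of verdicts, for pulls $\alpha_u$, is $\sum_uw_u\alpha_u$.
Every $z\in H$ is the tally of verdicts with total voting right $\norm z$.

\paragraph{Problem formulation.}
Fix $L>0$.
We ask which domains admit a rule with the following properties.

\begin{definition}
\label{def:axioms}
A rule is
\begin{itemize}
\item \emph{resilient} if changing the voting rights from $w$ to $w'$ moves the output by at most $L\norm{w-w'}_1$ in the norm $\norm\cdot$;
\item \emph{responsive} if, on a profile of verdicts with tally $\nu$, it gives the score $L\nu_e$ to every entity $e$ that no verdict pulls down, and to every entity $e$ that no verdict pulls up;
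\item \emph{truthful} if replacing a pair $(\ell_u,w_u)$ by any list of pairs with total voting right at most $w_u$ never decreases the loss $\ell_u$ of the output.
\end{itemize}
A rule with all three properties is called \emph{sound}.
\end{definition}

Responsiveness rules out constant rules.
Together with resilience, it forces the rule to count wins minus losses when only verdicts are cast.

\begin{lemma}
\label{lem:tally}
On a profile of verdicts with tally $\nu$, a resilient and responsive rule outputs $L\nu$.
\end{lemma}
\begin{proof}
Let $W_+$ and $W_-$ be the total voting rights that pull $e$ up and down.
Deleting the latter verdicts gives $e$ the score $LW_+$, so $\rho_e\geq LW_+-LW_-$ by resilience.
Deleting the former gives the reverse inequality.
\end{proof}

\section{Truthful aggregation}
\label{sec:qrgap}

\subsection{Ballots}

A \solidago{} user model gives each rated entity a score $\theta_e$ and uncertainties $\Delta_{e,left},\Delta_{e,right}\in[0,\infty]$.
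Set $\lo_e\triangleq\theta_e-\Delta_{e,left}$ and $\hi_e\triangleq\theta_e+\Delta_{e,right}$.
Unrated entities get $\lo_e=-\infty$ and $\hi_e=+\infty$.
Such a user wants $a$ to lead $b$ by at least $\lo_a-\hi_b$.
Their \emph{interval preference} measures the largest shortfall:
\begin{equation}
\label{eq:interval}
\ell(\rho)\triangleq\max\Big\{0,\ \max_{a\neq b}\big(\lo_a-\hi_b-\rho_a+\rho_b\big)\Big\}.
\end{equation}
It does not depend on the user's offset.
The following definition isolates the property of~\eqref{eq:interval} that we need.

\begin{definition}
A \emph{demand matrix} is a matrix $D\in(\R\cup\{-\infty\})^{E\times E}$ with a constant diagonal and at least one finite entry, such that
\begin{equation}
\label{eq:exchange}
D_{ab}+D_{cd}\leq D_{ad}+D_{cb}\qquad\text{whenever }a\neq b\text{ and }c\neq d .
\end{equation}
Its loss is $\ell_D(\rho)\triangleq\max_{a,b}(D_{ab}-\rho_a+\rho_b)$.
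The domain $\mathcal D^*$ consists of these losses, and of all preferences that depend on a single gap.
\end{definition}

Interval preferences correspond to $D_{aa}=0$ and $D_{ab}=\lo_a-\hi_b$ for $a\neq b$.
They satisfy~\eqref{eq:exchange} because $\lo_e\leq\hi_e$.
The verdict for $\alpha_{ab}$ corresponds to a matrix whose only finite entry is $D_{ab}$.
We say that $D$ \emph{involves} the entities that index its finite off-diagonal entries.

\begin{proposition}
\label{prop:interval}
If a demand matrix $D$ involves at least four entities and $\ell_D$ has an ideal point, then $\ell_D$ is an interval preference.
\end{proposition}
\begin{proof}[Proof sketch]
On four distinct entities, \eqref{eq:exchange} is an equality.
This makes $D_{ab}$ the difference of a row term and a column term.
See Appendix~\ref{app:interval}.
\end{proof}

We encode each preference of $\mathcal D^*$ by a demand matrix, which we call its \emph{ballot}.
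Consider first a preference that depends only on $\rho_a-\rho_b$.
If it has ideal points, the ideal gaps form a closed interval.
We then use~\eqref{eq:interval}, with this interval for $a$ and the interval $\{0\}$ for $b$.
If it has none, then it has no local minimum either.
By convexity it is injective in the gap, hence strictly monotone, so it is a verdict.
Any other preference of $\mathcal D^*$ is encoded by a fixed matrix that defines it.

\subsection{\qrgap{}}

\paragraph{Defining \qrgap{}.}
Given ballots $D^u$ and voting rights $w_u$, the \emph{quadratically regularized gap} rule outputs
\begin{equation}
\label{eq:qrgap}
\qrgap{}_L(w,D)\triangleq\operatorname*{argmin}_{\rho\in H}\Big\{\frac{\norm\rho_2^2}{2L}+\sum_uw_u\,\ell_{D^u}(\rho)\Big\}.
\end{equation}
The minimizer is unique.
With one extra variable per user, \eqref{eq:qrgap} is a convex quadratic program, so it can be solved in polynomial time on rational data.

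Call $(a,b)$ \emph{active} at $\rho$ if it attains the maximum in $\ell_D(\rho)$.
A \emph{force} of $D$ at $\rho$ is a convex combination of the vectors $\alpha_{ab}$ over active pairs, where $\alpha_{aa}=0$.
Forces lie in $K$, and they are the negatives of the subgradients of $\ell_D$.
Hence the output of \qrgap{} is the unique $\rho$ such that
\begin{equation}
\label{eq:balance}
\rho=L\sum_uw_uf_u\qquad\text{for some forces }f_u\text{ of the ballots at }\rho .
\end{equation}

\paragraph{The guarantees of \qrgap{}.}
A set $S$ is an \emph{upper set} of a vector $\delta$ if $a\in S$ and $\delta_b\geq\delta_a$ imply $b\in S$.
The key fact is that a user never pulls harder on the entities that have gained the most.

\begin{lemma}
\label{lem:level}
Let $f$ and $f'$ be forces of a demand matrix at $\rho$ and $\rho'$ in $\R^E$.
Then $f'(S)\leq f(S)$ for every upper set $S$ of $\rho'-\rho$.
\end{lemma}

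\begin{theorem}
\label{th:qrgap}
\qrgap{} is sound on $\mathcal D^*$.
\end{theorem}
\begin{proof}[Proof sketch]
If a user prefers another outcome, then some upper set of the change already receives this user's entire force.
By Lemma~\ref{lem:level}, the other users do not pull harder on this set, so it cannot gain.
Appendix~\ref{app:qrgap} proves the lemma and the theorem.
\end{proof}

Resilience composes with trust propagation.
For \textsc{LipschiTrust} with decay $\beta$, deleting the vouches of a user $u$ changes the trust vector by at most $\frac\beta{1-\beta}t_u$ in $\ell_1$ norm, where $t_u$ is the trust of $u$ after the deletion~\cite{solidago}.
If trust scores serve as voting rights, deleting both the vouches and the ballot of $u$ thus moves the output by at most $Lt_u/(1-\beta)$.

\paragraph{Other properties of \qrgap{}.}
A ballot \emph{crosses} $S$ if it has a finite entry $D_{ab}$ with exactly one of $a,b$ in $S$.
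The next two propositions are proved in Appendix~\ref{app:other}.

\begin{proposition}[Exact recovery]
\label{prop:recovery}
Let $\theta^*\in H$.
Call a user honest if they report $\theta^*$ on some set of entities, with any offset and no uncertainty.
Let $w_{hon}(S)$ and $w_{att}(S)$ be the total voting rights of the honest ballots and of the other ballots that cross $S$.
Then \qrgap{} outputs $\theta^*$ provided that
\[
|\theta^*(S)|\leq L\big(w_{hon}(S)-w_{att}(S)\big)\qquad\text{for all }S\subseteq[E].
\]
If all users are honest, this condition is also necessary.
\end{proposition}

Unlike the recovery guarantee of \mehestan{}, this does not require every two users to have rated common entities.

\begin{proposition}[Monotonicity]
\label{prop:monotone}
If a user shifts their interval for an entity $e$ upward, then the global score of $e$ increases at least as much as that of any other entity.
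\end{proposition}

\section{The limits of truthful aggregation}
\label{sec:limits}

We now consider arbitrary rules.

\subsection{Uniqueness on pairwise judgments}

\begin{theorem}
\label{th:unique}
Every sound rule coincides with \qrgap{} on profiles of verdicts and comparisons.
\end{theorem}
\begin{proof}[Proof sketch]
Suppose that the rule scores a set $S$ higher than \qrgap{} does.
Adding verdicts against $S$ lowers $S$ under \qrgap{} at the largest rate that resilience allows, so the discrepancy persists.
But once the verdicts overwhelm the comparisons, the two rules must agree.
See Appendix~\ref{app:unique}.
\end{proof}

\subsection{The largest domain}

\begin{theorem}
\label{th:main}
For all $E\geq2$ and $L>0$, a domain admits a sound rule if and only if it is contained in $\mathcal D^*$.
\end{theorem}
\begin{proof}[Proof sketch]
Fix a sound rule and a user with preference $\ell$.
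Near any point, an averaging argument places a comparison that opposes this user with all its force.
By pulling less, the user turns this opponent into an ally, and can spend the saved force in any direction.
Truthfulness thus implies that some single gap must grow for the user to gain, so the contour sets of $\ell$ are defined by bounds on gaps.
We then let a verdict try to exploit the user's reaction.
This shows that the binding gaps form a product set and that their bounds move in parallel, which yields~\eqref{eq:exchange}.
The full proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}
\label{cor:impossible}
Let $\ell$ belong to a domain that admits a sound rule.
Let $A\subseteq[E]$ and $\theta\in\R^A$.
\begin{itemize}
\item[(i)] Suppose that $|A|\geq4$ and that the ideal points of $\ell$ are those with $\rho|_A=\theta+\tau$ for some $\tau\in\R$.
Then $\ell$ orders outcomes by $\max_{e\in A}(\rho_e-\theta_e)-\min_{e\in A}(\rho_e-\theta_e)$.
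\item[(ii)] Suppose that $\theta$ takes at least three values.
Then the ideal points of $\ell$ cannot be exactly those with $\rho|_A=s\theta+\tau$ for some $s\geq0$ and $\tau\in\R$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) By Theorem~\ref{th:main} and Proposition~\ref{prop:interval}, $\ell$ has the form~\eqref{eq:interval}.
Its ideal points are those that fit in the intervals after a common shift.
So the intervals are the points of a shift of $\theta$ on $A$, and whole lines elsewhere.

(ii) The ideal set of a preference in $\mathcal D^*$ is defined by bounds on gaps.
The subset of $\R^E$ defined by these bounds is closed under coordinatewise maxima.
Let $\tau$ be a value of $\theta$ that is neither the smallest nor the largest.
Then $\max\{\theta,\tau\}$ is not constant and has a tie that $\theta$ lacks, so it is not an affine image of $\theta$.
\end{proof}

Part (i) excludes, for instance, users who minimize a sum of absolute or squared errors after the best shift.
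Part (ii) separates the two corrections made by \mehestan{}.
A sound rule can accommodate private offsets, but not private multiplicative scales.

\section{Direct assessments}
\label{sec:direct}

Suppose now that users rate entities on a common scale.
Replace $H$ by $\R^E$, the norm by $\norm\cdot_1$, and the pulls by the vectors $\pm\one_e$.
Verdicts become likes and dislikes, and comparisons become ratings $|\rho_e-r|$.
The definitions of Section~\ref{sec:problem} and Lemma~\ref{lem:tally} apply unchanged.

Call $\ell$ a \emph{bottleneck preference} if every set $\{\ell<s\}$ is a product of intervals.
An example is $\max_{e\in A}\varphi_e(\rho_e)$, for any convex functions $\varphi_e$.
These may be the asymmetric Huber losses of~\cite{solidago}, multiplied by private weights.

\begin{theorem}
\label{th:direct}
For direct assessments, a domain admits a sound rule if and only if it consists of bottleneck preferences.
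In this case the rule can be chosen so that no coalition can make all its members strictly better off, even by pooling and splitting their voting rights.
\end{theorem}
\begin{proof}[Proof sketch]
Necessity is the first step of the proof of Theorem~\ref{th:main}.
For sufficiency, we let each user pull on their bottleneck entities, and we solve~\eqref{eq:balance} by a fixed point theorem.
See Appendix~\ref{app:direct}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Sparse scores with private offsets and asymmetric uncertainties can be aggregated securely and truthfully, provided that users care about their most misjudged pair.
Under the requirements of Definition~\ref{def:axioms}, and for continuous convex preferences, the domain of \qrgap{} cannot be enlarged by any rule.
These requirements bound the total influence of a user, and they use the same constant $L$ for resilience and responsiveness.
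Appendix~\ref{app:future} lists the questions that remain outside this setting.

\appendix
\newpage
\begin{center}{\huge Appendix}\end{center}

Rescaling the voting rights reduces every statement to the case $L=1$, which we assume throughout.
We often use the fact that $\delta(S)>0$ when $\delta\in H$ and $S$ is a nonempty proper upper set of $\delta$.

\section{\qrgap{} (proofs)}

\subsection{Proof of Proposition~\ref{prop:interval}}
\label{app:interval}

Let $P$ and $Q$ be the sets of rows and of columns that contain a finite off-diagonal entry.
By~\eqref{eq:exchange}, $D_{ab}$ is finite for all $a\in P$ and $b\in Q$, including when $a=b$.
If the diagonal were $-\infty$, then $P$ and $Q$ would be disjoint, and $\ell_D$ would be unbounded below.
So the diagonal is finite, and we may subtract a constant to make it zero.

Consider the bipartite graph on disjoint copies of $P$ and $Q$, with an edge $(a,b)$ whenever $a\neq b$.
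We claim that the alternating sum of $D$ vanishes on every cycle.
It suffices to check chordless cycles.
On a $4$-cycle, apply~\eqref{eq:exchange} in both directions.
Each vertex has at most one non-neighbor on the other side.
So any longer chordless cycle has length $6$ and uses the same three entities on both sides.
A fourth entity of $P\cup Q$ is adjacent to three alternate vertices of this cycle, and splits it into three $4$-cycles.
This proves the claim.

Hence there are reals $(\lo_a)_{a\in P}$ and $(\hi_b)_{b\in Q}$ with $D_{ab}=\lo_a-\hi_b$ on all edges.
Set $\lo=-\infty$ outside $P$ and $\hi=+\infty$ outside $Q$.
It remains to check that $\lo_m\leq\hi_m$ for $m\in P\cap Q$.
The sets $P\setminus\{m\}$ and $Q\setminus\{m\}$ are nonempty, and their union has at least three elements.
Pick distinct $a\in P\setminus\{m\}$ and $b\in Q\setminus\{m\}$.
Then~\eqref{eq:exchange} gives $D_{am}+D_{mb}\leq D_{ab}$, which is the desired inequality.
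\qed

\subsection{Proofs of Lemma~\ref{lem:level} and Theorem~\ref{th:qrgap}}
\label{app:qrgap}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $\delta=\rho'-\rho$.
It suffices to treat $f=\alpha_{ab}$ and $f'=\alpha_{cd}$, where $(a,b)$ is active at $\rho$ and $(c,d)$ is active at $\rho'$.

Suppose first that $a\neq b$ and $c\neq d$.
Comparing $(a,b)$ with $(c,b)$ at $\rho$, and $(c,d)$ with $(a,d)$ at $\rho'$, gives
\[
D_{ab}-\rho_a\geq D_{cb}-\rho_c\qquad\text{and}\qquad D_{cd}-\rho'_c\geq D_{ad}-\rho'_a .
\]
Adding these and using~\eqref{eq:exchange} yields $\delta_c\leq\delta_a$.
Comparing instead with $(a,d)$ at $\rho$ and with $(c,b)$ at $\rho'$ yields $\delta_b\leq\delta_d$.
So $c\in S$ implies $a\in S$, and $b\in S$ implies $d\in S$.
Hence $f'(S)\leq f(S)$.

Otherwise, compare the two active pairs with each other at $\rho$ and at $\rho'$.
This gives $\delta_c-\delta_d\leq\delta_a-\delta_b$.
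If $a=b$, then $\delta_c\leq\delta_d$, so $f'(S)\leq0=f(S)$.
If $c=d$, then $\delta_a\geq\delta_b$, so $f'(S)=0\leq f(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:qrgap}]
\emph{Responsiveness.}
The only force of a verdict is its pull, so~\eqref{eq:balance} returns the tally.

\emph{Resilience.}
Let $\rho,\rho'$ be the outputs for $w,w'$, with forces $f_u,f'_u$ as in~\eqref{eq:balance}.
Let $\delta=\rho'-\rho$ and $S=\{e\mid\delta_e>0\}$.
By Lemma~\ref{lem:level},
\[
\norm\delta=\delta(S)=\sum_u\big(w'_uf'_u(S)-w_uf_u(S)\big)\leq\sum_u(w'_u-w_u)f_u(S)\leq\norm{w'-w}_1 .
\]

\emph{Truthfulness.}
Suppose that a deviation of user $u$ changes the output from $\rho$ to $\rho'=\rho+\delta$, and that $u$ strictly prefers $\rho'$.
Then $\delta_a>\delta_b$ for every active pair $(a,b)$ of the ballot $D$ of $u$ at $\rho$.
This is immediate if the preference is $\ell_D$.
If it depends on a single gap, then $\rho$ is not ideal, the only active pair points in the preferred direction, and by convexity the gap must move in that direction.

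In particular, no diagonal pair is active.
If $(a,b)$ and $(c,d)$ are active, then by~\eqref{eq:exchange} the terms of $(a,d)$ and $(c,b)$ in $\ell_D(\rho)$ add up to at least $2\ell_D(\rho)$, so both are active.
The active pairs thus form a product $A^+\times A^-$, and $\min_{A^+}\delta>\max_{A^-}\delta$.

Let $S=\{e\mid\delta_e\geq\min_{A^+}\delta\}$.
This is a nonempty proper upper set, and $f_u(S)=1$.
After the deviation, the accounts of $u$ contribute at most $w_u=w_uf_u(S)$ to $\rho'(S)$.
By Lemma~\ref{lem:level}, no other user contributes more to $\rho'(S)$ than to $\rho(S)$.
Hence $\delta(S)\leq0$, a contradiction.
\end{proof}

\subsection{Other propositions}
\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
A ballot that does not cross $S$ has $f_u(S)=0$.
By~\eqref{eq:balance}, this gives the necessity claim.
For sufficiency, suppose that $\delta=\rho-\theta^*\neq0$, and let $S=\{e\mid\delta_e>0\}$.
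For an honest user, the active pairs maximize $\delta_b-\delta_a$ over their rated entities.
If their ballot crosses $S$, it follows that $f_u(S)=-1$.
Thus $\rho(S)\leq w_{att}(S)-w_{hon}(S)\leq\theta^*(S)$, which contradicts $\delta(S)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Let the shift be $\eta\geq0$, and let the output move from $\rho$ to $\rho'=\rho+\delta$.
The forces of the new ballot at $\rho'$ are those of the old ballot at $\rho'-\eta\one_e$.
Let $S$ be the set where $\delta$ is maximal, and suppose that $e\notin S$.
Then $S$ is a nonempty proper upper set of both $\delta$ and $\delta-\eta\one_e$.
Lemma~\ref{lem:level} and~\eqref{eq:balance} give $\delta(S)\leq0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{th:unique}}
\label{app:unique}

Let $M$ be a sound rule, and write $T$ for \qrgap{}.
We use induction on the number of comparisons with a positive voting right.
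If there are none, Lemma~\ref{lem:tally} applies.
Otherwise, fix the comparisons.
For a list $B$ of verdicts, let $M(B)$ and $T(B)$ be the outputs on these comparisons and $B$.
Let $\delta(B)=M(B)-T(B)$, and let $f_u$ be forces that satisfy~\eqref{eq:balance} at $T(B)$.

\emph{Step 1: every comparison $u$ has $\ell_u(M(B))\leq\ell_u(T(B))$.}
Replace $u$ by verdicts with tally $w_uf_u$.
Equation~\eqref{eq:balance} still holds at $T(B)$, so by induction $M$ outputs $T(B)$ on the new profile.
Truthfulness gives the claim.
Since $-f_u$ is a subgradient of $\ell_u$ at $T(B)$, we also get
\begin{equation}
\label{eq:aligned}
\ip{f_u}{\delta(B)}\geq0 .
\end{equation}

\emph{Step 2: $\delta(B)=0$ if all gaps of the tally $\nu$ of $B$ are large enough in absolute value.}
Let $W$ be the total voting right of the comparisons.
If the gaps are large enough, each comparison has a single force $f_u$ on all of $\nu+WK$, and this force is a pull.
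Fix one comparison $u$.
Without it, $T$ outputs $T(B)-w_uf_u$, and so does $M$ by induction.
Resilience gives $\delta(B)\in w_u(K-f_u)$.
A pull $f_u$ is the unique maximizer of $\ip{f_u}\cdot$ on $K$.
So~\eqref{eq:aligned} forces $\delta(B)=0$.

\emph{Step 3: $\delta(B)=0$ for every $B$.}
Suppose not, and let $S=\{e\mid\delta_e(B)>0\}$.
The gap of a comparison that crosses $S$ differs between $T(B)$ and $M(B)$.
By Step 1, this comparison has a positive loss at $T(B)$.
So its force is a pull, and~\eqref{eq:aligned} gives $f_u(S)=1$.
Therefore $T(B)(S)=\nu(S)+W_S$, where $W_S$ is the total voting right of the comparisons that cross $S$.

Choose $z\in H$ that is negative on $S$, positive elsewhere, and has distinct coordinates.
Form $B'$ by adding to $B$ verdicts with tally $z$ and total voting right $\norm z=-z(S)$.
By~\eqref{eq:balance} and by resilience, respectively,
\[
T(B')(S)\leq\nu(S)+z(S)+W_S=T(B)(S)-\norm z,\qquad M(B')(S)\geq M(B)(S)-\norm z .
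\]
So $\delta(B')(S)\geq\delta(B)(S)>0$.
Scaling $z$ up contradicts Step 2.
\qed

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

Theorem~\ref{th:qrgap} gives one direction.
For the other, fix a sound rule and a preference $\ell$ of its domain.
We call the user with this preference \emph{user $0$}.
A pull $\alpha$ is \emph{critical} at $x$ if
\[
\ell(y)<\ell(x)\ \Longrightarrow\ \ip\alpha{y-x}>0 .
\]
We will use two elementary facts.
\begin{itemize}
\item[(C1)] If $x$ is not ideal, $\alpha$ is critical at $x$ and $\ell(y)\leq\ell(x)$, then $\ip\alpha{y-x}\geq0$.
Indeed, by convexity, $y$ is a limit of points that are strictly better than $x$.
\item[(C2)] The set of points at which $\alpha$ is critical is closed.
Indeed, at a limit $x$ of such points, continuity gives $\ip\alpha{y-x}\geq0$ whenever $\ell(y)<\ell(x)$.
These points $y$ form an open set, so the inequality is strict.
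\end{itemize}

\subsection{Every point has a critical pull}

The next lemma holds both for pairwise judgments and for direct assessments.
In both settings the set of pulls is symmetric, and its convex hull $K$ is the unit ball.
Moreover, $\ip\alpha\alpha=\kappa$ and $\ip\alpha\gamma\leq\kappa-1$ for distinct pulls $\alpha,\gamma$, where $\kappa$ is $2$ or $1$ respectively.
In particular, $|\ip\alpha z|\leq\kappa\norm z$.

\begin{lemma}
\label{lem:critical}
At every point, some pull is critical.
\end{lemma}
\begin{proof}
Fix a point $x$ and $w>0$.
Let $R$ be the number of pulls, $N=16R^2$ and $t=2Rw$.
We find a point $y$ that has a critical pull and satisfies $\norm{y-x}\leq(RN+2R+1)w$.
Letting $w\to0$ and using (C2) then proves the lemma.

\emph{Step 1: a profile on which every verdict has nearly its full effect.}
Let $n=(n_\gamma)\in\{0,\dots,N\}^R$ be indexed by the pulls.
Consider the profile made of user $0$ with voting right $t$, a fixed list of verdicts with tally $x$, and, for each pull $\gamma$, $n_\gamma$ further verdicts for $\gamma$ with voting right $w$ each.
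Let $\Phi(n)$ be the output, and let $\nu(n)=x+w\sum_\gamma n_\gamma\gamma$.
Lemma~\ref{lem:tally} and resilience give $\Phi(n)\in\nu(n)+tK$.
Let $n^\gamma$ be $n$ with $n_\gamma$ increased by one, and set
\[
d_\gamma(n)\triangleq\kappa w-\ip\gamma{\Phi(n^\gamma)-\Phi(n)} .
\]
Resilience gives $d_\gamma(n)\geq0$.
The sum of $d_\gamma(n)$ over $n_\gamma=0,\dots,N-1$ telescopes, and is at most $2\kappa t\leq4t$.
So the average of $\sum_\gamma d_\gamma(n)$ over $n\in\{0,\dots,N-1\}^R$ is at most $4tR/N=w/2$.
Fix $n$ such that $d_\gamma(n)\leq w/2$ for all $\gamma$.

\emph{Step 2: adding an opponent.}
Write $\Phi(n)=\nu(n)+\sum_\gamma\lambda_\gamma\gamma$, with $\lambda_\gamma\geq0$ and $\sum_\gamma\lambda_\gamma=t$.
Some pull $\alpha$ has $\lambda_\alpha\geq2w$.
Let $r=\ip\alpha{\Phi(n^{-\alpha})}$.
Add the comparison $(\alpha,r)$ with voting right $w$ to the profile of index $n$, and let $y$ be the output.
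By resilience, $y=\Phi(n)+wk$ with $k\in K$, which gives the announced bound on $\norm{y-x}$.

The new user could obtain zero loss by casting the verdict for $-\alpha$.
So $\ip\alpha y=r$ by truthfulness.
Hence $\ip{-\alpha}k=\kappa-d_{-\alpha}(n)/w\geq\kappa-1/2$.
Any convex combination of pulls that equals $k$ thus gives weight at least $1/2$ to $-\alpha$.
It follows that $\norm{k+\alpha}\leq1$, that is,
\begin{equation}
\label{eq:pinned}
\norm{y-\Phi(n)+w\alpha}\leq w .
\end{equation}

\emph{Step 3: turning the opponent into an ally.}
Let $y'$ satisfy $\norm{y'-y}\leq w$ and $\ip\alpha{y'}\leq r$.
By~\eqref{eq:pinned}, the vector $z=y'-\Phi(n)+w\alpha$ has norm at most $2w$.
So user $0$ can cast verdicts with tally $\sum_\gamma\lambda_\gamma\gamma-2w\alpha+z$ and total voting right at most $t$.
The tally of all verdicts is then $y'-w\alpha$.
By Lemma~\ref{lem:tally} and resilience, the output lies in $y'-w\alpha+wK$.
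The point $y'$ uniquely maximizes $\ip\alpha\cdot$ on this set, and $\ip\alpha{y'}\leq r$.
So $y'$ is the only best point of this set for the comparison, whose author can obtain it by casting the verdict for $\alpha$.
The output is therefore $y'$.

Truthfulness for user $0$ now gives $\ell(y)\leq\ell(y')$.
Thus $y$ is a local minimizer of $\ell$ on the half-space $\{\ip\alpha\cdot\leq\ip\alpha y\}$.
By convexity it is a global minimizer there, which means that $\alpha$ is critical at $y$.
\end{proof}

\subsection{The structure of the critical pulls}

We return to pairwise judgments.
The following lemma computes the output on our test profiles, in which a heavy comparison may tie two entities together.

\begin{lemma}
\label{lem:reply}
Let $x\in H$, and let $b,c$ be entities, possibly equal.
Let $V=\{z\in H\mid z_b=z_c\}$, and let $\pi:H\to V$ average the coordinates $b$ and $c$.
Consider a profile made of user $0$ with voting right $t>0$, verdicts with tally $\nu$, and, if $b\neq c$, the comparison $(\alpha_{bc},x_b-x_c)$ with voting right $W\geq\norm{\nu-x}+t$.
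\begin{itemize}
\item[(i)] The output is a minimizer of $\ell$ on $x+\pi(\nu-x)+t(K\cap V)$.
\item[(ii)] Let $P,Q$ be disjoint sets of entities.
Suppose that every $\delta\in V$ with $\ell(x+\delta)\leq\ell(x)$ satisfies $\min_P\delta\geq\max_Q\delta$.
Suppose also that $\nu=x-tf$, where $f\in K\cap V$, $f(P)=1$ and $f(Q)=-1$.
Then the output is $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $y$ be the output, and let $\mu=x+\pi(\nu-x)$.
Replace user $0$ by verdicts with tally $k\in t(K\cap V)$.
The vector $\mu-\nu$ is a multiple of $\alpha_{bc}$ of norm at most $\norm{\nu-x}$.
So~\eqref{eq:balance} holds at $\mu+k$, and the output is $\mu+k$ by Theorem~\ref{th:unique}.
Truthfulness gives $\ell(y)\leq\ell(\mu+k)$.
In the same way, the output without user $0$ is $\mu$, so resilience gives $y\in\mu+tK$.

It remains to show that $y-x\in V$ when $b\neq c$.
Replace the comparison by one verdict with tally $\sigma\alpha_{bc}$, where $\sigma\in[-W,W]$.
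By resilience, the output $y^\sigma$ is continuous in $\sigma$ and lies within distance $t$ of $\nu+\sigma\alpha_{bc}$.
So $\ip{\alpha_{bc}}{y^\sigma-x}$ is nonnegative at $\sigma=W$ and nonpositive at $\sigma=-W$.
It vanishes for some $\sigma$.
The author of the comparison can thus obtain zero loss, and truthfulness gives $y-x\in V$.

(ii) The set in (i) contains $x$.
So the output is $x+\delta$, where $\ell(x+\delta)\leq\ell(x)$ and $\delta=t(k-f)$ with $k\in K\cap V$.
We have $\delta(P)\leq0\leq\delta(Q)$ and $\min_P\delta\geq\max_Q\delta$.
Hence $\delta$ vanishes on $P\cup Q$.
Both $k$ and $f$ have $\ell_1$ norm at most $2$, all of which is used on $P\cup Q$.
So they vanish elsewhere, and $\delta=0$.
\end{proof}

\begin{lemma}
\label{lem:product}
If $x$ is not ideal, the critical pulls at $x$ are the $\alpha_{ab}$ with $(a,b)\in A^+\times A^-$, for some disjoint sets $A^+$ and $A^-$.
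\end{lemma}
\begin{proof}
We first prove the following claim, in which $b=c$ is allowed.
\begin{quote}
If $\alpha_{ab}$ and $\alpha_{cd}$ are critical at $x$ and $a\notin\{c,d\}$, then no point $x'$ satisfies both $\ell(x')<\ell(x)$ and $x'_b-x'_c=x_b-x_c$.
\end{quote}
Suppose that $x'$ exists.
By convexity we may assume that $\norm{x'-x}\leq1$.
Use the profile of Lemma~\ref{lem:reply} with $t=2$ and $W=5$.
Its verdicts are a list with tally $x-\alpha_{ab}-\alpha_{ad}$, and the verdict for $\alpha_{cd}$ of a user $v$ with voting right $1$.

If $v$ is truthful, the tally is $x-\alpha_{ab}-\alpha_{ac}$.
By (C1), Lemma~\ref{lem:reply}(ii) applies with $P=\{a\}$, $Q=\{b,c\}$ and $f=(\alpha_{ab}+\alpha_{ac})/2$.
So the output is $x$.

If $v$ instead casts verdicts with tally $x'-x$, the output $y$ minimizes $\ell$ on
\[
x'-\pi(\alpha_{ab}+\alpha_{ad})+2(K\cap V).
\]
This set contains $x'$, because averaging does not increase the norm.
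So $\ell(y)<\ell(x)$.
Since $\alpha_{cd}$ is critical at $x$, user $v$ strictly prefers $y$ to $x$.
This contradicts truthfulness and proves the claim.

Let $A^+$ and $A^-$ be the sets of first and second indices of the critical pulls.
Suppose that $\alpha_{ab}$ and $\alpha_{bd}$ are both critical.
Then $a\neq d$, since opposite pulls cannot both be critical at a point that is not ideal.
The claim with $c=b$ says that $x$ is ideal, which is false.
So $A^+$ and $A^-$ are disjoint.

Finally, let $\alpha_{ab}$ and $\alpha_{cd}$ be critical, with $a\neq c$.
By disjointness, $a\neq d$ and $b\neq c$.
By the claim, the convex set $\{\ell<\ell(x)\}$ misses the hyperplane $\{y\mid y_b-y_c=x_b-x_c\}$.
So $\alpha_{cb}$ or $\alpha_{bc}$ is critical, and disjointness excludes $\alpha_{bc}$.
\end{proof}

\begin{lemma}
\label{lem:parallel}
Let $x$ and $x'$ be points that are not ideal.
If $\alpha_{ab}$ and $\alpha_{cb}$ are critical at both points, then $x_a-x_c=x'_a-x'_c$.
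If $\alpha_{ab}$ and $\alpha_{ad}$ are critical at both points, then $x_b-x_d=x'_b-x'_d$.
\end{lemma}
\begin{proof}
For the first statement, we may assume that $a\neq c$ and $w\triangleq\norm{x'-x}>0$.
Use Lemma~\ref{lem:reply} without a comparison, so that $V=H$, and with $t=2w$.
The verdicts are a list with tally $x-w(\alpha_{ab}+\alpha_{cb})$, and the verdict for $\alpha_{ac}$ of a user $v$ with voting right $w$.

If $v$ is truthful, the tally is $x-2w\alpha_{cb}$.
The output is $x$, by (C1) and Lemma~\ref{lem:reply}(ii) with $P=\{c\}$ and $Q=\{b\}$.
If $v$ casts verdicts with tally $x'-x$, the tally is $x'-w(\alpha_{ab}+\alpha_{cb})$.
The output is $x'$, by the same lemma at $x'$ with $P=\{a,c\}$ and $Q=\{b\}$.
Truthfulness gives $x'_a-x'_c\leq x_a-x_c$, and exchanging $x$ and $x'$ gives equality.

The second statement is proved in the same way, with the tally $x-w(\alpha_{ab}+\alpha_{ad})$ and the verdict for $\alpha_{bd}$.
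The truthful tally is then $x-2w\alpha_{ab}$.
\end{proof}

\subsection{Recovering the demand matrix}

A constant preference lies in $\mathcal D^*$, so assume that $\ell$ is not constant.
Let $I$ be the set of values of $\ell$ at points that are not ideal.
It is an interval without a smallest element.
For $s\in I$ and each pull $\alpha$, define
\[
g_\alpha(s)\triangleq\inf\{\ip\alpha y\mid\ell(y)<s\},\qquad \mathcal R_s\triangleq\{\alpha\mid g_\alpha(s)>-\infty\}.
\]
We write $g_{ab}$ for $g_{\alpha_{ab}}$.

\emph{Step 1: the contour sets are polyhedra.}
If $\ell(y)<s$, then $\ip\alpha y>g_\alpha(s)$ for all $\alpha$, by openness.
If $\ell(y)\geq s$, then Lemma~\ref{lem:critical} gives a pull with $\ip\alpha y\leq g_\alpha(s)$.
So $\{\ell<s\}$ is defined by these strict inequalities.
By convexity its closure is $\{\ell\leq s\}$, so
\[
C_s\triangleq\{\ell\leq s\}=\{y\in H\mid\ip\alpha y\geq g_\alpha(s)\text{ for all }\alpha\in\mathcal R_s\}.
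\]
A point $y\in C_s$ has $\ell(y)=s$ if and only if one of these inequalities is tight.
The tight pulls are then exactly the critical pulls at $y$.
The set $\mathcal R_s$ is nonempty, and it can only shrink as $s$ grows.

If each $\mathcal R_s$ is contained in a pair of opposite pulls, then this pair is the same for all $s$.
In that case $\ell$ depends on a single gap, and we are done.
So assume that, for all small enough $s\in I$, the set $\mathcal R_s$ is \emph{wide}, meaning that it is not contained in such a pair.

\emph{Step 2: the bounds move in parallel.}
Call $\alpha_{ab}$ and $\alpha_{cd}$ \emph{adjacent} if $\{a,c\}$ and $\{b,d\}$ are disjoint.
Suppose that they are adjacent and belong to $\mathcal R_s$.
The form $\ip{\alpha_{ab}+\alpha_{cd}}\cdot$ is bounded below on the polyhedron $C_s$, so it has a minimizer $y$.
By Farkas' lemma, $\alpha_{ab}+\alpha_{cd}$ is a nonnegative combination of pulls that are tight at $y$.
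With the sets of Lemma~\ref{lem:product} at $y$, this forces $a,c\in A^+$ and $b,d\in A^-$.
So $\alpha_{ab},\alpha_{cd},\alpha_{ad},\alpha_{cb}$ are all tight at $y$.
Therefore
\begin{equation}
\label{eq:square}
g_{ab}(s)+g_{cd}(s)=g_{ad}(s)+g_{cb}(s),
\end{equation}
and $g_{ab}(s)-g_{cd}(s)=(y_a-y_c)-(y_b-y_d)$.
By Lemma~\ref{lem:parallel}, this difference is the same at all levels $s$ for which both pulls lie in $\mathcal R_s$.

A wide set $\mathcal R_s$ is connected under adjacency.
Indeed, two pulls that are neither adjacent nor opposite have the form $\alpha_{ab},\alpha_{bd}$ with $a\neq d$.
Their sum $\alpha_{ad}$ lies in $\mathcal R_s$ and is adjacent to both.
Two opposite pulls are connected through any third pull.
So the differences $g_\alpha-g_\gamma$, for $\alpha,\gamma\in\mathcal R_s$, are constant over all levels that have the same wide set $\mathcal R_s$.

\emph{Step 3: $\mathcal R_s$ does not depend on $s$.}
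Let $\mathcal R_{s_1}$ be wide, and suppose that $\mathcal R_{s_2}\neq\mathcal R_{s_1}$ for some $s_2>s_1$ in $I$.
Let $s_0\in[s_1,s_2]$ be the supremum of the levels $s$ with $\mathcal R_s=\mathcal R_{s_1}$.

We first show that $\mathcal R_{s_0}=\mathcal R_{s_1}$, which is trivial if $s_0=s_1$.
Otherwise, note that $g_\alpha(s_0)=\lim_{s\uparrow s_0}g_\alpha(s)$.
By Step 2, the limits for $\alpha\in\mathcal R_{s_1}$ are all finite or all infinite.
They are finite, because $\mathcal R_{s_0}$ is a nonempty subset of $\mathcal R_{s_1}$.

So $s_0<s_2$, and for all $s$ slightly above $s_0$, the set $\mathcal R_s$ equals a fixed proper subset $\mathcal R'$ of $\mathcal R_{s_0}$.
Take $\alpha\in\mathcal R_{s_0}\setminus\mathcal R'$.
The form $\ip\alpha\cdot$ is unbounded below on these polyhedra $C_s$.
So there is $z$ with $\ip\alpha z<0$ and $\ip\gamma z\geq0$ for all $\gamma\in\mathcal R'$.
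A ray with direction $z$ that starts in $C_{s_0}$ stays in all these $C_s$, hence in their intersection $C_{s_0}$.
This contradicts $\alpha\in\mathcal R_{s_0}$.
Since $s_1$ can be taken arbitrarily low in $I$, the set $\mathcal R_s$ is constant.

\emph{Step 4: the matrix.}
By Steps 2 and 3, there are constants $D_{ab}\in\R\cup\{-\infty\}$ and a function $h:I\to\R$ such that $g_{ab}(s)=D_{ab}-h(s)$ for all $a\neq b$.
The function $h$ is strictly increasing, because the sets $C_s$ are.
Set every diagonal entry of $D$ to $h_0\triangleq\inf h$, which is smaller than all values of $h$.

If $\ell(y)=s\in I$, then $\ell_D(y)=h(s)$ by Step 1.
If $y$ is ideal, then it lies in every $C_s$, so $\ell_D(y)=h_0$.
Hence $\ell$ and $\ell_D$ define the same preference.

It remains to check~\eqref{eq:exchange} when its left side is finite.
For adjacent pulls, it follows from~\eqref{eq:square}.
For $\alpha_{ab}$ and $\alpha_{bd}$ with $a\neq d$, the inequality $g_{ab}+g_{bd}\leq g_{ad}$ gives $D_{ab}+D_{bd}\leq D_{ad}+h(s)$.
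For opposite pulls, $g_{ab}+g_{ba}\leq0$ gives $D_{ab}+D_{ba}\leq2h(s)$.
Taking the infimum over $s$ gives~\eqref{eq:exchange} in both cases.
So $\ell\in\mathcal D^*$.
\qed

\section{Proof of Theorem~\ref{th:direct}}
\label{app:direct}

\emph{Necessity.}
By Lemma~\ref{lem:critical}, each point outside $\{\ell<s\}$ is excluded by a half-space that contains $\{\ell<s\}$ and constrains a single coordinate.
So $\{\ell<s\}$ is a product of intervals.

\emph{Forces.}
Let $\ell$ be a bottleneck preference.
Call a pull $\alpha$ \emph{active} at $\rho$ if $\rho$ minimizes $\ip\alpha\cdot$ on $\{\ell\leq\ell(\rho)\}$.
Call the zero vector active at $\rho$ if $\rho$ is ideal.
A \emph{force} is a convex combination of active vectors.

Suppose that $\rho$ is not ideal.
By (C1) and the openness of $\{\ell<\ell(\rho)\}$, the active vectors are exactly the critical pulls.
One exists, because this box does not contain $\rho$.
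So every point has a force.

The set of points at which a given vector is active is closed.
This is clear for the zero vector.
Let a pull $\alpha$ be active at points $\rho_j\to\rho$.
If $\rho$ is not ideal, use (C2).
If $\rho$ is ideal, then every ideal point $y$ satisfies $\ip\alpha y\geq\ip\alpha{\rho_j}$, and we pass to the limit.

The map that sends $\rho$ to the set of sums $\sum_uw_uf_u$ of forces at $\rho$ thus has a closed graph and nonempty convex values in $(\sum_uw_u)K$.
By Kakutani's theorem, \eqref{eq:balance} has a solution.

\emph{Comparing forces.}
Let $\delta=\rho'-\rho$, and let $\sigma\in\{-1,0,1\}^E$ be its sign vector.
We claim that forces $f$ at $\rho$ and $f'$ at $\rho'$ satisfy
\begin{equation}
\label{eq:sign}
\ip{f'}\sigma\leq\ip f\sigma .
\end{equation}
It suffices to treat active vectors $f$ and $f'$, for which both sides lie in $\{-1,0,1\}$.
If $\ip{f'}\sigma=1$, then $\ip{f'}\rho<\ip{f'}{\rho'}$, so $\ell(\rho')<\ell(\rho)$.
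Then $f$ is a critical pull at $\rho$, and $\ip f\sigma=1$.
Symmetrically, $\ip f\sigma=-1$ implies $\ip{f'}\sigma=-1$.
This proves~\eqref{eq:sign}.

\emph{Soundness.}
If $\rho$ and $\rho'$ solve~\eqref{eq:balance} for $w$ and $w'$, then~\eqref{eq:sign} gives
\[
\norm\delta_1=\ip\delta\sigma\leq\sum_u(w'_u-w_u)\ip{f_u}\sigma\leq\norm{w'-w}_1 .
\]
So the solution is unique and defines a resilient rule.
This rule is responsive, because the only force of a verdict is its pull.

Finally, suppose that a coalition with total voting right $W$ deviates, and that all its members strictly prefer the new output $\rho'$ to $\rho$.
Each member has $\ip{f_u}\sigma=1$, so the coalition contributes $W$ to $\ip\rho\sigma$.
It contributes at most $W$ to $\ip{\rho'}\sigma$.
By~\eqref{eq:sign}, no other user contributes more to $\ip{\rho'}\sigma$ than to $\ip\rho\sigma$.
Hence $\norm\delta_1\leq0$, a contradiction.
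Coalitions of one user give truthfulness.
\qed

\section{Open research challenges}
\label{app:future}

\subsection{Weaker requirements}
Our impossibility proofs use the bound on total influence, the fact that verdicts attain it, and the ability to split voting rights.
We do not know the largest domains under the per-entity resilience of~\cite{mehestan}, or when verdicts attain only a fraction of the bound.
We also do not claim that \qrgap{} is unique on ballots that involve more than two entities.

\subsection{The rest of the pipeline}
Our guarantees take one voting right per user as given.
They do not address incentives to vouch, or the per-entity voting rights and the consensus quantile of \solidago{}.
Finding which of these features are compatible with truthfulness remains open.

\end{document}
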